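# The Optimal Trade-off Between Local and Shuffle Metric Privacy for Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

A protocol in the shuffle model has two privacy levels: $\varepsilon_S$ when the shuffler is honest, and $\varepsilon_L$ when it is compromised. For summing $n$ integers from $\{0,\dots,k\}$ under metric privacy, Athanasiou, Chatzikokolakis and Palamidessi proposed one protocol with a good local guarantee and another with central-model accuracy. We determine the optimal worst-case mean squared error under both constraints, up to a factor $1+o(1)$, when $\varepsilon_S\le\min\{1,\varepsilon_L\}$, $n\to\infty$ and $k\varepsilon_S\to\infty$.

The optimal protocol is pure at both levels and uses a fixed, logarithmic number of messages of logarithmic length. One of its users runs a different randomizer from the rest. With identical randomizers we come within a factor $2+o(1)$ of the optimum, and within $1+o(1)$ unless the optimal local and central errors have the same order. The lower bound also covers approximate privacy with $\delta=o(\varepsilon_S)$, and a trusted curator in place of the shuffler. We also show that the privacy boost previously stated for Geo-Shuffle fails on large domains, and we replace it with a pure guarantee that holds for every $k$.

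**Keywords:** Metric Privacy, Shuffle Model, Compromised Shuffler, Geometric Mechanism, Lower Bounds

## 1 Introduction

In the central model of differential privacy (DP), users give their data to a trusted curator. In the local model they randomize the data themselves, at a large cost in accuracy. The shuffle model [5, 7, 9] places an anonymizing party between the users and the analyst, and recovers much of that accuracy. Because this party may fail, a user should ask two questions: what does the analyst learn, and what would be learned without the shuffling?

Athanasiou, Chatzikokolakis and Palamidessi [1] raised both questions for metric privacy [6], where the permitted privacy loss is proportional to the distance between inputs. Let $V(a)=1/(\cosh a-1)$ be the variance of geometric noise at privacy level $a$. Their protocol *Geo-Shuffle* adds noise of total variance $nV(\varepsilon_L)$ and keeps the local level $\varepsilon_L$. Their protocol *SGDL-Shuffle* adds only the central-model variance $V(\varepsilon_S)$, but has a weak local guarantee. Both send at least $k$ bits per user.

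Their analysis leaves the designer to choose between the two protocols. This paper finds the best accuracy available for a prescribed pair $(\varepsilon_L,\varepsilon_S)$.

The answer is a one-dimensional optimization problem. Let $Z$ be the sum of $n$ independent geometric noises of level $\varepsilon_L$. Call a distribution on $\mathbb Z$ *$\varepsilon$-smooth* if the probabilities of consecutive integers are within a factor $e^\varepsilon$. Define

$$
\Lambda=\inf\{\operatorname{Var}(Z+W):\ W\text{ integer-valued and independent of }Z,\ \ Z+W\text{ is }\varepsilon_S\text{-smooth}\}.\tag{1}
$$

Our main result is that the optimal mean squared error is $(1+o(1))\Lambda$, provided that $\varepsilon_S\le\min\{1,\varepsilon_L\}$, $n\to\infty$ and $k\varepsilon_S\to\infty$.

### 1.1 Contributions

Throughout, $n\ge2$ and $0<\varepsilon_S\le\min\{1,\varepsilon_L\}$. We write $s=\varepsilon_S^2\,nV(\varepsilon_L)$.

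- We show that, for fixed $n$ and $\delta\le1/2$, the privacy boost of Geo-Shuffle vanishes as $k\to\infty$. Hence Theorem 4.1 of [1] cannot hold for all $k$ (Section 3).
- We introduce *Smooth-Shuffle*, which is pure at both levels. For any $\zeta\in(0,1)$, it has error at most $\Lambda+\zeta$ with $O(\log^2\frac{nk}{\varepsilon_S\zeta})$ bits per user, if one user may run a different randomizer. With identical randomizers its error is at most $nV(\varepsilon_L)+V(\varepsilon_S)+\zeta$ (Section 4).
- We prove a closed-form pure privacy boost for identical randomizers. If $\varepsilon_S\le\varepsilon_L/2$ and $s\ge2$, the relative excess over the local-model variance is at most $e^{-s/2+O(\sqrt s)}$ (Section 4.3).
- We prove that every protocol has error at least $(1-o(1))\Lambda$ when $n\to\infty$, $k\varepsilon_S\to\infty$ and $\delta=o(\varepsilon_S)$. The protocol need not use additive noise or an unbiased estimator (Section 5).
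- When also $\varepsilon_S\to0$ with $s$ fixed, the optimal error is asymptotic to $\Phi(s)/\varepsilon_S^2$ for a single function $\Phi$. We show that $\Phi(s)=2+\Theta(s/\ln(1/s))$ for small $s$ and $\Phi(s)=s+e^{-s/2+O(\sqrt s)}$ for large $s$. The exponent in our boost is therefore optimal (Section 5.2).

### 1.2 Background and Related Work

The closest work is [1]. Harrison and Manurangsi [16, Theorem 13] determined the pure privacy of the untruncated noise used there. Their result shows that a sum of geometric noises has no better pure privacy than one of them, so a pure boost must change the noise. Wang et al. [22] give approximate amplification bounds for metric-private randomizers, which deteriorate with the diameter of the domain. Imola et al. [17] use shuffling for user-level metric privacy. For standard DP, Feldman et al. [10] obtain nearly optimal local and central guarantees at the same time for frequency estimation. We know of no earlier asymptotically exact trade-off between the two levels for metric-private summation. The central-model optimality of geometric noise is due to Ghosh et al. [14].

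Our protocol builds on known ideas. Splitting a value into anonymous additive shares is due to Ishai et al. [18]. Together with divisible noise [15], it gives central accuracy under approximate DP [3, 13]. Cheu and Yan [8] reach central accuracy under pure DP by simulating secure aggregation, with polynomially many messages. Ghazi, Kumar and Manurangsi [12] use polylogarithmically many in expectation, with no worst-case bound. Covering rare outputs by an input-independent component is an idea of [11, 12]. Mixing with the uniform distribution to obtain pure privacy appears in [2, 20].

Bitansky et al. [4] show that a shuffler can evaluate arbitrary finite functions with statistical security. That result does not identify the best mechanism under a local constraint. Pathegama et al. [21] avoid the local-model error by correlating the users' noise. Here, as in [1], users have independent randomness.

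### 1.3 Plan of the Paper

Section 2 fixes the model, and Section 3 revisits Geo-Shuffle. Section 4 presents the new protocol, and Section 5 shows that it is optimal. Section 6 concludes. The longer proofs are in Appendices A–D.

## 2 Preliminaries and Definitions

### 2.1 Metric Privacy and the Shuffle Model

A dataset is $X=(x_1,\dots,x_n)\in\{0,\dots,k\}^n$. Its sum is $\Sigma=\Sigma(X)$, and $d_X(X,X')=\sum_i|x_i-x_i'|$.

**Definition 1** ([1, 6]). A mechanism $M$ is *$(\varepsilon,\delta)$-private* for a metric $d$ if, for all inputs $x,x'$ and all sets $E$,
$$\Pr[M(x)\in E]\le e^{\varepsilon d(x,x')}\Pr[M(x')\in E]+\delta .$$

A protocol consists of Local Randomizers $R_1,\dots,R_n$ with independent randomness and countable ranges, a shuffler, and an analyst. The shuffler permutes all messages uniformly at random. The analyst maps the result to an estimate $A$. The protocol is *symmetric* if all $R_i$ coincide, as they do in [1]. Its error is
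$$\mathrm{Err}=\max_X\mathbb E\,(A-\Sigma(X))^2 .$$

### 2.2 Adversary Model

As in [1], all users follow the protocol. The adversary is the analyst, who sees message lengths and may corrupt the shuffler.

**Definition 2.** A protocol is *$(\varepsilon_L,\varepsilon_S,\delta)$-private* if each $R_i$ is $(\varepsilon_L,\delta)$-private for $|x-x'|$ and the shuffler's output is $(\varepsilon_S,\delta)$-private for $d_X$. It is *pure* if $\delta=0$.

### 2.3 Smooth Noise

The geometric distribution is $G_a(z)=\tanh(a/2)e^{-a|z|}$ on $\mathbb Z$. Its variance is $V(a)=2e^{-a}/(1-e^{-a})^2\le2/a^2$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $P$ | $G_{\varepsilon_L}^{*n}$, the law of $Z$ |
| $\sigma^2$ | $nV(\varepsilon_L)$, the variance of $Z$ |
| $s$ | $\varepsilon_S^2\sigma^2$ |
| $K(t)$ | $\ln\mathbb Ee^{tZ}=-n\ln(1-V(\varepsilon_L)(\cosh t-1))$, for $-\varepsilon_L<t<\varepsilon_L$ |
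| $C$ | an absolute constant, which may change from line to line |

For a summable $f:\mathbb Z\to[0,\infty)$, define its *violation* and its *defect* at level $a$ by
$$v_a[f](z)=\sum_\pm\big(e^{-a}f(z\pm1)-f(z)\big)_+,\qquad D_a(f)=\sum_zv_a[f](z).$$
We call $f$ *$a$-smooth* when $D_a(f)=0$. The defect is convex, positively homogeneous and translation invariant. For $g\ge0$ we have $v_a[f*g]\le v_a[f]*g$. In particular, smoothness is preserved by sums and by convolution with nonnegative functions.

**Lemma 2.1.** *(i) If $a\le1$, $u$ is $(a/2)$-smooth and $\frac a3u\ge v_a[f]$ pointwise, then $f+u$ is $a$-smooth. (ii) For every $a>0$, $P*G_a\ge e^{-a\sigma}G_a$.*

*Proof.* For (i), $u(z)-e^{-a}u(z\pm1)\ge(1-e^{-a/2})u(z)\ge\frac a3u(z)$. For (ii), $\mathbb E\,G_a(z-Z)\ge G_a(z)\,\mathbb Ee^{-a|Z|}\ge G_a(z)e^{-a\sigma}$. ∎

## 3 The Geometric Mechanism Revisited

In Geo-Shuffle, user $i$ draws $N_i\sim G_{\varepsilon_L}$, clips $x_i+N_i+c$ to $[0,k+2c]$, and sends the result in unary. The padding $c$ does not depend on $k$. It is chosen so that all $|N_i|\le c$ with probability at least $1-\delta/2$.

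**Proposition 3.1.** *Fix $n$, $\varepsilon_L$, $0<\delta\le1/2$ and $0<\varepsilon<\varepsilon_L$. For all sufficiently large $k$, Geo-Shuffle is not $(\varepsilon,\delta)$-private for $d_X$.*

*Proof.* Let $E$ be the event that the output has at most $2nc$ ones. On the dataset $(0,\dots,0)$, it has probability at least $3/4$.

Now take the dataset $(k,\dots,k)$ with $k>2nc$. On $E$ no report is clipped from above, so $Z\le-n(k-c)$. For $t\in(\varepsilon,\varepsilon_L)$, this has probability at most $e^{K(t)-tn(k-c)}$. Privacy would give
$$\tfrac34\le e^{\varepsilon nk+K(t)-tn(k-c)}+\tfrac12,$$
which is false for large $k$. ∎

Theorem 4.1 of [1] asserts privacy at the level
$$\max_{d\ge1}\ \frac1d\left|\ln\frac{P(\lfloor-\alpha-d/2\rfloor)}{P(\lfloor-\alpha+d/2\rfloor)}\right|,$$
where $\alpha$ is finite for $n\ge5$ and does not depend on $k$. Each term is below $\varepsilon_L$, because $P(z\pm1)<e^{\varepsilon_L}P(z)$ when $n\ge2$. By the symmetry of $P$, the $d$-th term is also at most $\varepsilon_L(2|\alpha|+2)/d$. So the asserted level stays bounded away from $\varepsilon_L$ as $k$ grows, which contradicts Proposition 3.1.

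The difficulty concerns distant datasets. The argument of [1] confines the midpoint of the two noise values to $[-\alpha,\alpha]$, whereas at a large distance $d$ this midpoint typically has magnitude about $d/2$. To obtain a boost at all distances, we make the tails of the total noise heavier.

## 4 Smooth Noise in the Shuffle Model

### 4.1 The Smooth-Shuffle Mechanism

**The core mechanism.** Let $q\ge2$ and $\omega=e^{2\pi\mathrm i/q}$. Let $J$ be the set of pairs $j=(t,u)$ with $t\in\mathbb Z_q\setminus\{0\}$ and $u\in\{\pm1,\pm\mathrm i\}$. Put
$$c_j(z)=\operatorname{Re}(u\omega^{tz}),\qquad h_j(z)=1+c_j(z)/8 .$$
Each $h_j/q$ is a distribution on $\mathbb Z_q$. For $y\in\mathbb Z_q$, the encoder $\mathrm{Enc}(y)$ outputs $m$ elements of $\mathbb Z_q$:

- With probability $1-\rho$, they are uniform subject to having sum $y$.
- With probability $\rho$, they are *decoys*: independent samples from $h_j/q$, for one uniformly chosen $j\in J$.

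**Lemma 4.1.** *Let $\rho,\gamma\in(0,1/2]$ and $m\ge C\ln(q/(\rho\gamma))$. If $y,y'\in\mathbb Z_q^n$ have the same sum, then the shuffled encodings of $y$ and of $y'$ assign to every output probabilities within a factor $e^{n\gamma}$.*

**The protocol.** The parameters are $\zeta\in(0,1)$ and distributions $w_1,\dots,w_n$ on $\mathbb Z$ with finite variance. Let $w=w_1*\dots*w_n$ have mean $\bar w$. Set
$$q=2nk,\qquad\rho=\frac{\zeta}{2n^3k^2},\qquad\gamma=\frac{(1-e^{-\varepsilon_S})\rho}{nq},$$
and take the least $m$ allowed by Lemma 4.1.

*Local Randomizer:*

- User $i$ draws $N_i\sim G_{\varepsilon_L}$ and $W_i\sim w_i$, and sets $y_i=x_i+N_i+W_i\bmod q$.
- With probability $\rho$, the user replaces $y_i$ by a uniform element of $\mathbb Z_q$.
- The user sends the $m$ messages $\mathrm{Enc}(y_i)$.

*Shuffler:*

- The $nm$ messages are released in uniformly random order.

*Analyst:*

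- The analyst adds the messages, obtaining $T$, and outputs the distance from $T-\bar w$ to the nearest multiple of $q$.

### 4.2 Privacy and Utility

**Theorem 4.2.** *If $P*w$ is $\varepsilon_S$-smooth, then Smooth-Shuffle is $(\varepsilon_L,\varepsilon_S,0)$-private and $\mathrm{Err}\le\sigma^2+\operatorname{Var}w+\zeta$. Every user sends exactly $m=O(\log\frac{nk}{\varepsilon_S\zeta})$ messages of $\lceil\log_2(2nk)\rceil$ bits.*

Lemma 4.1 and Theorem 4.2 are proved in Appendix A. All reports have the same length and the shuffler only permutes, so the requirements of [1, Section 8] are met.

**Corollary 4.3.** *For every $k\ge1$ and $\zeta\in(0,1)$, with the communication of Theorem 4.2, there are:*

1. *an $(\varepsilon_L,\varepsilon_S,0)$-private protocol with $\mathrm{Err}\le\Lambda+\zeta$, in which all users but one run the same randomizer;*
2. *a symmetric $(\varepsilon_L,\varepsilon_S,0)$-private protocol with $\mathrm{Err}\le nV(\varepsilon_L)+V(\varepsilon_S)+\zeta$.*

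*Proof.* For the first, let $w_1$ come within $\zeta/2$ of the infimum in (1), let the other $W_i$ be zero, and run the protocol with $\zeta/2$. For the second, let each $w_i$ be the difference of two negative binomials whose $n$-fold convolution is $G_{\varepsilon_S}$ [15]. This is the noise of SGDL-Shuffle. ∎

For example, take $n=150$, $\varepsilon_S=0.1$ and $\varepsilon_L=1.16$. The symmetric protocol then has error at most $2V(\varepsilon_S)+\zeta$. For this number of users, [1] reports $\varepsilon_L\approx5$ for SGDL-Shuffle.

### 4.3 Privacy Boost

For large $s$, the distribution $P$ violates $\varepsilon_S$-smoothness only far in its tails. A wide noise that is added very rarely is then enough.

**Theorem 4.4.** *Let $\varepsilon_S\le\min\{1,\varepsilon_L/2\}$ and $s\ge2$. For every $k\ge1$ and $\zeta\in(0,1)$, a symmetric instance of Smooth-Shuffle is $(\varepsilon_L,\varepsilon_S,0)$-private and has*
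$$\mathrm{Err}\le nV(\varepsilon_L)\big(1+210\,s\,e^{-s/2+4\sqrt s}\big)+\zeta .$$

The proof is in Appendix B. A relative increase $\eta$ in variance thus buys the pure level
$$\varepsilon_S=\sqrt{\frac{(2+o(1))\ln(1/\eta)}{nV(\varepsilon_L)}}\qquad(\eta\to0),\tag{2}$$
as long as this value is at most $\min\{1,\varepsilon_L/2\}$. For small $\varepsilon_L$ it is about $\varepsilon_L\sqrt{\ln(1/\eta)/n}$. The lower-order terms are not optimized, and Corollary 4.3(2) is better for moderate $s$.

## 5 Compromised Shuffler: The Optimal Trade-off

### 5.1 A Matching Lower Bound

Call a sequence of parameters *admissible* if
$$n\to\infty,\qquad\varepsilon_S\le\min\{1,\varepsilon_L\},\qquad k\varepsilon_S\to\infty,\qquad\delta/\varepsilon_S\to0 .$$
The privacy levels may be constant or may vary with $n$. The condition on $k$ says that the domain is much wider than the radius of indistinguishability.

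**Theorem 5.1 (Main theorem).** *Along every admissible sequence, every $(\varepsilon_L,\varepsilon_S,\delta)$-private protocol has $\mathrm{Err}\ge(1-o(1))\Lambda$. This remains true if the shuffler is replaced by any randomized function of the users' reports with countable range. Hence, by Corollary 4.3(1), the optimal error is $(1+o(1))\Lambda$, and a pure protocol attains it.*

**Main idea.** Draw the dataset uniformly at random, and consider the posterior law of $\Sigma$ given the analyst's view. Shuffle privacy makes it almost $\varepsilon_S$-smooth. Local privacy makes it a mixture of convolutions of $n$ almost $\varepsilon_L$-smooth laws. We show that such a mixture is close to $P*w$ for some $w$, whichever randomizers were used. Finally, we turn these approximate properties into an exact solution of (1) with almost no increase in variance. The proof is in Appendix C.

Lemma C.1 and the choice $W\sim G_{\varepsilon_S}$ give
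$$\max\{\sigma^2,V(\varepsilon_S)\}\le\Lambda\le\sigma^2+V(\varepsilon_S).\tag{3}$$
Moreover $1\le\varepsilon_S^2V(\varepsilon_S)\le2$. So, along admissible sequences and with $\zeta\to0$, the symmetric protocol of Corollary 4.3(2) is within a factor $2+o(1)$ of optimal. It is within $1+o(1)$ if $s\to0$ or $s\to\infty$.

### 5.2 The Trade-off Curve

For small $\varepsilon_S$, the trade-off depends on $s$ alone. Let $N$ be standard normal. Define $\Phi(s)$ as the infimum of $\operatorname{Var}(\sqrt sN+W)$ over real $W$, independent of $N$, such that the density $f$ of $\sqrt sN+W$ satisfies $f(x)\le e^{|x-y|}f(y)$ for all $x,y$. The function $\Phi$ is nondecreasing, since surplus Gaussian noise can be moved into $W$.

**Theorem 5.2.** *If $n\to\infty$, $\varepsilon_S\to0$ and $s\to s_0\in(0,\infty)$, then $\varepsilon_S^2\Lambda\to\Phi(s_0)$. Moreover:*

1. *$\Phi(s)>\max\{2,s\}$ for every $s>0$;*
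2. *$\Phi(s)=s+e^{-s/2+O(\sqrt s)}$ as $s\to\infty$;*
3. *$\Phi(s)=2+\Theta(s/\ln(1/s))$ as $s\to0$.*

The proof is in Appendix D. Along admissible sequences in this regime, the theorem has three consequences.

- Meeting both constraints costs strictly more than meeting the harder one alone.
- The limiting error can be within $1+\eta$ of the local-model error only if $s_0\ge(2-o(1))\ln(1/\eta)$, as $\eta\to0$. Thus (2) has the optimal leading constant.
- The limiting error can be within $1+\eta$ of the central-model error exactly up to a threshold $s_0=\Theta(\eta\ln(1/\eta))$, as $\eta\to0$. Simply adding the two noises of [1] reaches only $s_0=2\eta$.

## 6 Conclusion and Future Work

For many users and wide domains, the best way to combine local and shuffle metric privacy for a sum is to use geometric noise locally, and then to add the least noise that makes the total smooth. In the admissible regime, neither $\delta=o(\varepsilon_S)$ nor a trusted curator improves the leading term.

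We have not determined whether symmetric protocols can attain $\Lambda$ when $s$ is of constant order. We also have no closed form for $\Phi$, and we make no claim about the cost of computing a near-optimal $w$ in (1). Euclidean domains of higher dimension are a natural next case.

---

In the appendices, $\varepsilon$ means $\varepsilon_S$.

## A Metric Privacy of Smooth-Shuffle

### A.1 Proof of Lemma 4.1

We can pass from $y$ to $y'$ in at most $n-1$ steps, each of which changes two coordinates and preserves their sum. In each step, the full output is a post-processing of the shuffled messages of those two users. So it suffices to prove a factor $e^\gamma$ for two users.

Fix an output $z\in\mathbb Z_q^{2m}$, and let $I$ be a uniform $m$-subset of $\{1,\dots,2m\}$. Put
$$U_I(y)=q\,\mathbf 1\Big[\sum_{l\in I}z_l=y\Big],\qquad H_I=\frac1{|J|}\sum_{j\in J}\prod_{l\in I}h_j(z_l).$$
The probability of $z$, multiplied by $q^{2m}$, is
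$$
(1-\rho)^2\,\mathbb E[U_I(y_1)U_{I^c}(y_2)]+\rho(1-\rho)\sum_{i=1}^2\mathbb E[U_I(y_i)H_{I^c}]+\rho^2\,\mathbb E[H_IH_{I^c}].\tag{4}
$$
Let $b=\max_j\frac1{2m}\sum_lc_j(z_l)$.

**Case $b\le1/2$.** Then $|\frac1{2m}\sum_l\omega^{tz_l}|\le1/\sqrt2$ for every $t\ne0$. For arbitrary weights $g_l\in[7/8,9/8]$, set
$$F_t=\mathbb E\prod_{l\in I}\omega^{tz_l}\prod_{l\notin I}g_l .$$
Jensen's inequality gives $F_0\ge\prod_lg_l^{1/2}$. Also, $\binom{2m}mF_t$ is the coefficient of $\xi^m$ in $\prod_l(\xi\omega^{tz_l}+g_l)$. For $|\xi|=1$,
$$\frac{|\xi\omega^{tz_l}+g_l|^2}{4g_l}=\frac{1+\operatorname{Re}(\xi\omega^{tz_l})}2+\frac{(1-g_l)^2}{4g_l}.$$
For $t\neq0$, the average of this expression over $l$ is at most $\frac{1+1/\sqrt2}2+\frac1{224}<\frac78$. The AM–GM inequality, Cauchy's coefficient bound and $\binom{2m}m\ge4^m/(2m+1)$ give
$$|F_t|\le(2m+1)(7/8)^mF_0 .$$

By Fourier inversion, $\mathbb E[U_I(y)\prod_{l\notin I}g_l]=\sum_t\omega^{-ty}F_t$. For every $y$, this is within a factor $1\pm\eta_1$ of $F_0$, where $\eta_1=q(2m+1)(7/8)^m$.

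Apply this with $g_l=h_j(z_l)$ to the middle terms of (4). Apply it with $g_l=1$ to the first term, using
$$U_I(y_1)U_{I^c}(y_2)=q\,\mathbf 1\Big[\sum_lz_l=y_1+y_2\Big]U_I(y_1).$$
It follows that (4) is within a factor $1\pm\eta_1$ of a quantity that depends only on $z$ and $y_1+y_2$.

**Case $b>1/2$.** The first expectation in (4) is at most $q^2$. By Maclaurin's inequality, each middle expectation is at most $q(1+b/8)^m$. So the terms that depend on the inputs total at most $2q^2e^{mb/8}$.

In the last term, keep only the $j$ that attains $b$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/8$,
$$\mathbb E[H_IH_{I^c}]\ge(4q)^{-2}e^{mb/4-m/32}.$$
Hence (4) is within a factor $1+\eta_2$ of its last term, where $\eta_2=32q^4\rho^{-2}e^{-m/32}$. That term does not depend on the inputs.

For $m\ge C\ln(q/(\rho\gamma))$, both $\eta_1$ and $\eta_2$ are at most $\gamma/3$. This gives the factor $e^\gamma$ in both cases. ∎

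### A.2 Proof of Theorem 4.2

**Local privacy.** The report of user $i$ is a post-processing of $x_i+N_i$.

**Shuffle privacy.** Let $\bar f$ be the reduction of $P*w$ modulo $q$, and let $\tau=1-(1-\rho)^n\ge\rho$. The law of $\sum_iy_i$ is $r(\cdot-\Sigma)$, where $r=(1-\tau)\bar f+\tau/q$. Using $\bar f(u\pm1)\le e^\varepsilon\bar f(u)$ and $r\le1$,
$$r(u\pm1)\le e^\varepsilon r(u)-(e^\varepsilon-1)\rho/q\le e^\varepsilon(1-n\gamma)r(u)\le e^{\varepsilon-n\gamma}r(u).$$
Let $\pi(z\mid u)$ be the least probability of the output $z$ over all $y\in\mathbb Z_q^n$ with sum $u$. If $d_X(X,X')=1$, Lemma 4.1 gives
$$\Pr\nolimits_X[z]\le e^{n\gamma}\sum_ur(u-\Sigma(X))\pi(z\mid u)\le e^\varepsilon\sum_ur(u-\Sigma(X'))\pi(z\mid u)\le e^\varepsilon\Pr\nolimits_{X'}[z].$$
Chaining unit steps handles every distance.

**Utility.** The event that no user makes a replacement or sends decoys has probability at least $1-2n\rho$, and is independent of the noises. On this event, $T\equiv\Sigma+Z+\sum_iW_i\pmod q$. The distance to $q\mathbb Z$ is a 1-Lipschitz function that equals the identity on $[0,nk]$. Hence $|A-\Sigma|\le|Z+\sum_iW_i-\bar w|$.

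Off this event, $|A-\Sigma|\le nk$. This contributes at most $2n\rho(nk)^2=\zeta$ to the error. The communication bound follows from the choice of $q$, $\rho$ and $\gamma$. ∎

## B The Privacy Boost: Proof of Theorem 4.4

Let $\lambda=105e^{-s/2+4\sqrt s}$. Let each $W_i$ be the sum of a $\mathrm{Poisson}(\lambda/n)$ number of independent samples from $G_{\varepsilon/s}$. Then
$$\operatorname{Var}w=\lambda V(\varepsilon/s)\le2\lambda s\sigma^2,$$
which is the claimed excess. Moreover, $P*w$ is the sum of $e^{-\lambda}(P+\lambda P*G_{\varepsilon/s})$ and an $\varepsilon$-smooth function. By Lemma 2.1(i) and Theorem 4.2, it suffices to show
$$v_\varepsilon[P]\le\tfrac\varepsilon3\lambda\,P*G_{\varepsilon/s}.\tag{5}$$

The law $P$ is symmetric and log-concave, as a convolution of such laws. Its violation therefore vanishes at $0$, and we may assume $z\ge1$. Let $Q(z)=e^{\varepsilon z-K(\varepsilon)}P(z)$. This is a log-concave law with mean $\mu=K'(\varepsilon)$ and variance $K''(\varepsilon)$, and
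$$v_\varepsilon[P](z)=e^{K(\varepsilon)-\varepsilon z}\big(Q(z-1)-Q(z)\big)_+ .\tag{6}$$
This vanishes unless $z$ exceeds a mode $z^*$ of $Q$.

**Location of the mode.** Write $V=V(\varepsilon_L)$ and $\beta=V(\cosh\varepsilon-1)$. Since $\varepsilon\le\varepsilon_L/2$, we have $\beta\le1/4$. Thus
$$K''(\varepsilon)=\sigma^2\Big(\frac{\cosh\varepsilon}{1-\beta}+\frac{\beta(\cosh\varepsilon+1)}{(1-\beta)^2}\Big)\le4\sigma^2 .$$
The mean and any mode of a unimodal distribution differ by at most $\sqrt3$ standard deviations [19]. Apply this to $Q$ convolved with the uniform law on $[-\frac12,\frac12]$. We obtain $\varepsilon|z^*-\mu|\le\sqrt{12s+1/4}\le4\sqrt s$.

The function $K$ is an even power series with nonnegative coefficients, $K(0)=0$ and $K''(0)=\sigma^2$. So $K(\varepsilon)\le\varepsilon\mu/2$ and $\varepsilon\mu\ge s$. For $z>z^*$, it follows that
$$K(\varepsilon)-(1-\tfrac1s)\varepsilon z\le-(\tfrac12-\tfrac1s)\varepsilon\mu+4\sqrt s\le1-\tfrac s2+4\sqrt s .\tag{7}$$

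**Size of the increments.** The real part of $1-V(\cosh(\varepsilon+\mathrm iu)-1)$ is $1-\beta+V\cosh\varepsilon\,(1-\cos u)$. Hence, for $|u|\le\pi$ and $n\ge2$, the characteristic function of $Q$ satisfies
$$|\widehat Q(u)|\le(1+V(1-\cos u))^{-n}\le(1+\sigma^2u^2/\pi^2)^{-2}.$$
Fourier inversion gives
$$|Q(z-1)-Q(z)|\le\frac1{2\pi}\int_{-\pi}^{\pi}|u||\widehat Q(u)|\,du\le\frac{\pi}{2\sigma^2}.$$
Together with (6) and (7), this yields
$$v_\varepsilon[P](z)\le\frac{\pi e\,\varepsilon^2}{2s}\,e^{-s/2+4\sqrt s}\,e^{-\varepsilon z/s}.$$

By Lemma 2.1(ii) and $\tanh(\varepsilon/(2s))\ge\varepsilon/(3s)$, the right side of (5) is at least $\frac{\lambda\varepsilon^2}{9es}e^{-\varepsilon z/s}$. Since $9\pi e^2/2<105$, inequality (5) holds. ∎

## C The Lower Bound

### C.1 Defects of Posterior Distributions

The first lemma is a robust form of the optimality of geometric noise [14]. Write $r(b)=Cb^2e^{-b}$.

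**Lemma C.1.** *Let $a>0$, $p=e^{-a}$ and $b\ge3$. Every distribution $f$ on $\mathbb Z$ satisfies*
$$\operatorname{Var}f\ge V(a)\Big(1-r(b)-\frac{b^2D_a(f)}{2p(1-p)}\Big).$$

*Proof.* Assume the variance is finite, and translate $f$ so that its mean $\theta$ lies in $[-\frac12,\frac12]$. Let $\Pr[\Gamma=j]=(1-p)p^j$ for $j\ge0$. Telescoping outward from $0$ gives
$$f=\alpha_0G_a+\sum_{j\ne0}\alpha_j\,\mathrm{law}(j+\operatorname{sgn}(j)\Gamma),$$
where
$$\alpha_0=\frac{1+p}{1-p}f(0),\qquad\alpha_j=\frac{f(j)-pf(j-\operatorname{sgn}j)}{1-p}.$$
The coefficients are absolutely summable and add up to $1$. The negative ones have total magnitude at most $D_a(f)/(1-p)$.

Under $G_a$, the mean of $(z-\theta)^2$ is at least $V(a)$. Under the law of $\pm(1+\Gamma)$, it is at least
$$\frac p{(1-p)^2}+\Big(\frac1{1-p}-\frac12\Big)^2\ge V(a).$$

Now cap the loss $(z-\theta)^2$ at $B^2$, where $B=b/(1-p)$. In these three cases $|z-\theta|$ is stochastically dominated by $\Gamma+2$. With $j_0=\lceil B-2\rceil$, the cap lowers the mean by at most
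$$\mathbb E[(\Gamma+2)^2;\Gamma\ge j_0]=p^{j_0}\,\mathbb E(j_0+2+\Gamma)^2\le Cpe^{-b}B^2\le r(b)V(a).$$
The components with $|j|>1$ have at least the capped loss of the corresponding component with $|j|=1$. So every component has capped loss between $(1-r(b))_+V(a)$ and $B^2$. Use the lower bound for the positive coefficients, which total at least $1$, and the upper bound for the negative ones. ∎

**Lemma C.2.** *Let $x$ be uniform on an interval of $\ell$ integers, and let $O$ be the output of an $(a,\delta)$-private mechanism on $x$. Then $\mathbb E\,D_a(\mathrm{law}(x\mid O))\le2e^{-a}(1/\ell+\delta)$.*

*Proof.* By homogeneity, the expectation is $\ell^{-1}\sum_oD_a(x\mapsto\Pr[o\mid x])$, where the function is extended by zero outside the interval. Each ordered pair of adjacent points inside the interval contributes at most $e^{-a}\delta$ to the sum over $o$. The two points just outside contribute $e^{-a}$ each. ∎

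From now on $p=e^{-\varepsilon_L}$. Let $X$ be uniform on $\{0,\dots,k\}^n$, let $Y_i=R_i(x_i)$, and let $O$ be the analyst's view. We use only that $O$ is private and is a randomized function of $Y=(Y_1,\dots,Y_n)$.

Put $f_O=\mathrm{law}(\Sigma\mid O)$. Apply Lemma C.2 conditionally on $x_2,\dots,x_n$, and use convexity. This gives
$$\mathbb E\,D_\varepsilon(f_O)\le2e^{-\varepsilon}\big(\tfrac1{k+1}+\delta\big)=o(\varepsilon)\tag{8}$$
along admissible sequences. Given $Y$, the inputs are independent, so
$$\mathrm{Err}\ge\mathbb E\operatorname{Var}f_O\ge\sum_i\mathbb E\operatorname{Var}(x_i\mid Y_i).\tag{9}$$
Note that $1-p\ge1-e^{-\varepsilon}\ge\varepsilon/2$. Apply Lemma C.1 to both expressions in (9), using (8) and Lemma C.2, and let $b\to\infty$ slowly. We obtain
$$\mathrm{Err}\ge(1-o(1))\max\{V(\varepsilon),\sigma^2\}.\tag{10}$$

### C.2 The Geometric Factor

Let $d_K$ be the Kolmogorov distance. Define $\Delta(f)=\inf_wd_K(f,P*w)$, where $w$ ranges over distributions on $\mathbb Z$. This functional is convex and invariant under integer translations.

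We use the Berry–Esseen theorem in the following form. A sum of independent variables $\xi_i$ with total variance $\tau^2$ is within Kolmogorov distance $C\tau^{-3}\sum_i\mathbb E|\xi_i-\mathbb E\xi_i|^3$ of the normal law with the same mean and variance. In particular,
$$d_K\big(P,\mathcal N(0,\sigma^2)\big)\le\frac C{\sigma(1-p)}=\frac C{\sqrt{2np}}.\tag{11}$$
Since $np\ge\min\{n/2,\sigma^2/8\}$, this tends to $0$ when $n,\sigma\to\infty$.

**Lemma C.3.** *Along an admissible sequence with $s\to s_0\in(0,\infty)$ and $\mathrm{Err}=O(\sigma^2)$, we have $\mathbb E\,\Delta(f_O)\to0$.*

*Proof.* Partition $\{0,\dots,k\}$ into intervals, and let $B_i$ be the interval containing $x_i$. Given $\mathcal F=(Y_i,B_i)_{i\le n}$, the inputs are independent, with laws $\mu_i=\mathrm{law}(x_i\mid Y_i,B_i)$. They are also conditionally independent of $O$. By convexity, it suffices to prove $\mathbb E\,\Delta(\mu_1*\dots*\mu_n)\to0$. Passing to subsequences leaves two cases.

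**Case $\sigma\to\infty$.** Take $\ell=\lceil\sqrt{\sigma/(1-p)}\,\rceil$. Then $\ell(1-p)\to\infty$ and $\ell=o(\sigma)$. Also $\sigma=\sqrt s/\varepsilon=o(k)$. We can therefore use intervals with between $\ell$ and $2\ell$ points.

Let $\tau^2=\sum_i\operatorname{Var}\mu_i$. Lemmas C.1 and C.2 give, for every $b\ge3$,
$$\mathbb E\,(1-\tau^2/\sigma^2)_+\le r(b)+b^2\,\frac{1/\ell+\delta}{1-p}=r(b)+o(1).$$
So $\tau^2\ge(1-o(1))\sigma^2$ with probability $1-o(1)$.

On this event, $\mu_1*\dots*\mu_n$ is within $C\ell/\tau=o(1)$ of $\mathcal N(\theta,\tau^2)$, where $\theta$ is its mean. That law is within $o(1)$ of
$$\mathcal N(0,\sigma^2)*\mathcal N\big(\theta,(\tau^2-\sigma^2)_+\big).$$
Rounding the second summand to an integer costs $O(1/\sigma)$. Replacing the first by $P$ costs $o(1)$, by (11). Off the event, $\Delta\le1$.

**Case $\sigma=O(1)$.** Now $p=O(1/n)$. Use a single interval, and set
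$$\nu_i(z)=\frac{(1+p^2)\mu_i(z)-p\mu_i(z-1)-p\mu_i(z+1)}{(1-p)^2}.$$
This signed measure has mass $1$ and satisfies $G_{\varepsilon_L}*\nu_i=\mu_i$. Its negative part at $z$ is at most
$$(1-p)^{-2}\big(p\min\{\mu_i(z-1),\mu_i(z+1)\}+v_{\varepsilon_L}[\mu_i](z)\big).$$
For the mean $\theta$ of $\mu_i$, we have $(z-1-\theta)^2+(z+1-\theta)^2\ge2$. Hence the minima sum to at most $\operatorname{Var}\mu_i$.

Let $t_i$ be the negative mass of $\nu_i$. The normalized positive part of $\nu_i$ is at $\ell_1$-distance $2t_i$ from $\nu_i$. Therefore $\Delta(\mu_1*\dots*\mu_n)\le\sum_it_i$. By (9) and Lemma C.2,
$$\mathbb E\sum_it_i\le(1-p)^{-2}\Big(p\,\mathrm{Err}+2np\big(\tfrac1{k+1}+\delta\big)\Big)\to0 .\qquad∎$$

### C.3 From Approximate to Exact Smoothness

Expanding $K$ gives $\mathbb EZ^4=3\sigma^4+\sigma^2+3\sigma^4/n$, so $\mathbb E(\varepsilon Z)^4\le6s^2+s$. When $s\to s_0$, the variables $(\varepsilon Z)^2$ are therefore uniformly integrable. Every weak limit of $\varepsilon Z$ then has mean $0$ and variance $s_0$.

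**Lemma C.4.** *Suppose that $\varepsilon\to\varepsilon_0\in[0,1]$, $s\to s_0\in(0,\infty)$ and $\varepsilon Z\Rightarrow Z_0$. Let $W_0$ be independent of $Z_0$ with finite variance, and supported on $\varepsilon_0\mathbb Z$ if $\varepsilon_0>0$. Suppose that integer variables $F\sim f$ satisfy $D_\varepsilon(f)=o(\varepsilon)$ and $\varepsilon F\Rightarrow Z_0+W_0$. Then*
$$\limsup\varepsilon^2\Lambda\le s_0+\operatorname{Var}W_0 .$$

*Proof.* Let $W$ be the integer nearest to $W_0/\varepsilon$, independent of $Z$, and let $g$ be the law of $Z+W$. We have $\varepsilon W\to W_0$ and $|\varepsilon W|\le|W_0|+1$. Hence $\varepsilon(Z+W)\Rightarrow Z_0+W_0$, with uniformly integrable squares.

**Step 1: a small violation.** Fix $M\ge1$, and let $\kappa=G_{M\varepsilon}$ and $\kappa_\pm(z)=e^{-\varepsilon}\kappa(z\pm1)-\kappa(z)$. Constants $C_M$ depend only on $M$. We have $|\kappa_\pm|\le C_M\varepsilon\kappa$.

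The first difference of $\kappa$ has $\ell_1$-norm at most $C_M\varepsilon$. Its second difference equals $2(\kappa-\mathbf 1_{\{0\}})/V(M\varepsilon)$, and so has norm at most $C_M\varepsilon^2$. Consequently,
$$\|\kappa_\pm(\cdot-j)-\kappa_\pm\|_1\le C_M\varepsilon\min\{1,\varepsilon|j|\}.$$

The variables $\varepsilon F$ and $\varepsilon(Z+W)$ have the same weak limit. Under the quantile coupling their difference tends to $0$ in probability, so $\|\kappa_\pm*(g-f)\|_1=o(\varepsilon)$. Thus $v=v_\varepsilon[g*\kappa]$ has mass at most $D_\varepsilon(f)+o(\varepsilon)=o(\varepsilon)$.

Also $v\le C_M\varepsilon\,g*\kappa$ pointwise. Split the following sum at $|\varepsilon z|=R$, use uniform integrability outside, and let $R\to\infty$. This gives
$$\sum_z(1+\varepsilon^2z^2)\,v(z)=o(\varepsilon).\tag{12}$$

**Step 2: removing the violation.** Set
$$u=6Me^{\sqrt s/2}\varepsilon^{-1}\;v*G_{\varepsilon/2}*P .$$
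This function is $(\varepsilon/2)$-smooth. By $\kappa\le2MG_{\varepsilon/2}$ and Lemma 2.1(ii),
$$v_\varepsilon[g*\kappa*\kappa]\le v*\kappa\le\tfrac\varepsilon3u .$$
So $g*\kappa*\kappa+u$ is $\varepsilon$-smooth, by Lemma 2.1(i). It is the convolution of $P$ with a nonnegative function, so after normalization it is feasible in (1).

By (12), $\sum_z(1+\varepsilon^2z^2)u(z)\to0$. Hence
$$\limsup\varepsilon^2\Lambda\le s_0+\operatorname{Var}W_0+4/M^2 .$$
Let $M\to\infty$. ∎

### C.4 Proof of Theorem 5.1

Suppose that, along a subsequence, $\mathrm{Err}/\Lambda$ tends to a limit below $1$. By (3) and (10), $s$ stays bounded away from $0$ and $\infty$. Pass to a further subsequence on which
$$s\to s_0,\qquad\varepsilon\to\varepsilon_0,\qquad\varepsilon Z\Rightarrow Z_0,\qquad\varepsilon^2\mathrm{Err}\to e_0,\qquad\varepsilon^2\Lambda\to\lambda_0>e_0 .$$

By (8) and Lemma C.3, $\beta=\mathbb E[D_\varepsilon(f_O)/\varepsilon+\Delta(f_O)]$ tends to $0$. It is positive, because $f_O$ has finite support. By (9) and averaging, some value $f$ of $f_O$ satisfies
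$$\varepsilon^2\operatorname{Var}f+\beta^{-1/2}\big(D_\varepsilon(f)/\varepsilon+\Delta(f)\big)\le\varepsilon^2\mathrm{Err}+\beta^{1/2}.$$
Thus $D_\varepsilon(f)=o(\varepsilon)$, $\Delta(f)\to0$ and $\limsup\varepsilon^2\operatorname{Var}f\le e_0$.

Translate $f$ by an integer so that its mean lies in $[-\frac12,\frac12]$, and let $F\sim f$. The second moments of $\varepsilon F$ are bounded. Along a subsequence, $\varepsilon F\Rightarrow F_0$ and the means converge. By Fatou's lemma, $\operatorname{Var}F_0\le e_0$.

Since $\Delta(f)\to0$, there are integer variables $W$, independent of $Z$, with $\varepsilon(Z+W)\Rightarrow F_0$. The variables $\varepsilon W$ are tight, as differences of tight variables. Along a subsequence they converge to some $W_0$, which is supported on $\varepsilon_0\mathbb Z$ if $\varepsilon_0>0$. Then $F_0$ has the law of the independent sum $Z_0+W_0$, and $W_0$ has finite variance.

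Lemma C.4 now gives $\lambda_0\le s_0+\operatorname{Var}W_0=\operatorname{Var}F_0\le e_0$, a contradiction.

The matching upper bound is Corollary 4.3(1) with $\zeta\to0$, since $\Lambda\ge V(1)>1$. ∎

## D The Trade-off Curve: Proof of Theorem 5.2

### D.1 Convergence

Here $\sigma\to\infty$, so (11) gives $\varepsilon Z\Rightarrow\sqrt{s_0}N$. Let $W_0$ be feasible for $\Phi(s_0)$, with finite variance. Then $\lfloor(\sqrt{s_0}N+W_0)/\varepsilon\rfloor$ is $\varepsilon$-smooth. Lemma C.4 yields $\limsup\varepsilon^2\Lambda\le\Phi(s_0)$.

Conversely, take nearly optimal $F=Z+W$ in (1), with means in $[-\frac12,\frac12]$. As in Section C.4, a subsequence of $\varepsilon F$ converges to some $F_0=\sqrt{s_0}N+W_0$ with $\operatorname{Var}F_0\le\liminf\varepsilon^2\Lambda$. For every interval $I$ and integer $j$, smoothness gives
$$\Pr[\varepsilon F\in I+\varepsilon j]\le e^{\varepsilon|j|}\Pr[\varepsilon F\in I].$$
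The variable $F_0$ has a continuous density. Letting $\varepsilon j\to t$ and then shrinking $I$ shows that $W_0$ is feasible. Hence $\Phi(s_0)\le\liminf\varepsilon^2\Lambda$.

For the lower bounds below, let $F=\sqrt sN+W$ be feasible, with finite variance and density $f$. After centering $W$ and multiplying it by a random sign, we may assume that $W$ is symmetric. Feasibility implies $|f'|\le f$ and $f(x)\le\Pr[F>x]$.

### D.2 Large $s$

The construction in Appendix B bounds $\Lambda$. Its hypothesis $\varepsilon\le\varepsilon_L/2$ holds eventually when $n\to\infty$ with $s$ fixed. Section D.1 therefore gives $\Phi(s)\le s+210s^2e^{-s/2+4\sqrt s}$ for $s\ge2$.

For the lower bound, let $\varphi_s$ be the density of $\sqrt sN$, and put
$$H(y)=\Pr[\sqrt sN>s-y]-\varphi_s(s-y).$$
Then $\mathbb EH(W)=\Pr[F>s]-f(s)\ge0$, whereas
$$H(0)=\int_s^\infty(1-x/s)\varphi_s(x)\,dx\le-\varphi_s(s+2)/s .$$
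Taylor's theorem and $\mathbb EW=0$ give
$$\operatorname{Var}W\ge\frac{2\varphi_s(s+2)}{s\,\|H''\|_\infty}.$$
So $\Phi(s)>s$ for every $s$. For $s\ge1$ we have $\|H''\|_\infty\le\|\varphi_s'\|_\infty+\|\varphi_s''\|_\infty\le1$. Hence $\Phi(s)-s\ge s^{-3/2}e^{-s/2}/C$, which proves item 2.

### D.3 Small $s$: Lower Bound

Let $g=f+f'\ge0$. For both functions $\psi$ used below, $\psi(0)=0$ and $\psi f\to0$ at infinity. Integration by parts gives $\int_0^\infty\psi g=\int_0^\infty(\psi-\psi')f$. Taking $\psi=x^2+2x$ and $\psi=\cos ux-1-u\sin ux$ yields
$$2\int_0^\infty(x^2+2x)\,g=\operatorname{Var}F-2,$$
$$2\int_0^\infty(\cos ux-1-u\sin ux)\,g=(1+u^2)\widehat f(u)-1 .$$
For $x\ge0$, we have $\cos ux-1-u\sin ux\ge-\frac{u^2}2(x^2+2x)$. Also $\widehat f(u)\le e^{-su^2/2}$. Therefore
$$\Phi(s)-2\ge\frac2{u^2}\Big(1-(1+u^2)e^{-su^2/2}\Big).$$
The right side is positive for large $u$, which completes item 1. The choice $u^2=4\ln(1/s)/s$ gives $\Phi(s)-2\ge(\frac12-o(1))\,s/\ln(1/s)$ as $s\to0$.

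### D.4 Small $s$: Upper Bound

Let $s$ be small, and put $\Omega^2=\ln(1/s)/(20s)$, so that $\Omega\ge1$. Let $L(x)=e^{-|x|}/2$. Let $\kappa$ be the probability density proportional to $(\sin(\Omega x)/(\Omega x))^4$.

The density $L*\kappa$ satisfies the ratio constraint in the definition of $\Phi$. Its variance is $2+O(\Omega^{-2})=2+O(s/\ln(1/s))$. It remains to write it as $\varphi_s*w$ for a probability density $w$.

Write $\frac{\sin x}x=\frac12\int_{-1}^1e^{\mathrm iux}du$. Differentiating and integrating by parts once shows that all its derivatives are bounded by $\min\{1,2/|x|\}$. Leibniz's rule then gives
$$|\kappa^{(j)}|\le C(4\Omega)^jE,\qquad\text{where }E(x)=\Omega\min\{1,|\Omega x|^{-4}\}.$$
Define
$$\chi=\sum_{j\ge1}\frac{(-s/2)^j}{j!}\,\kappa^{(2j-2)}.$$
This series and its termwise derivatives converge uniformly and in $L^1$, and
$$|\chi|\le Cse^{8s\Omega^2}E=Cs^{3/5}E .$$

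The Fourier transform of $\kappa+\chi''$ is $\widehat\kappa(u)e^{su^2/2}$. Hence
$$w=L*(\kappa+\chi'')=L*\kappa+L*\chi-\chi$$
has integral $1$ and satisfies $\varphi_s*w=L*\kappa$.

Finally, we check that $w\ge0$. On each interval of length $\pi/\Omega$, the functions $L$ and $E$ vary by at most a constant factor, and $\kappa$ and $E$ have comparable integrals. It follows that $L*\kappa\ge(L*E)/C$ and $E\le C\Omega\,(L*E)$. Therefore
$$w\ge\big(C^{-1}-Cs^{3/5}(1+\Omega)\big)\,L*E .$$
Since $s^{3/5}\Omega\to0$, this is nonnegative for small $s$. Item 3 follows. ∎
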